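# Trading Smoothers for Queries in Deterministic Min-Max Optimization with Application to Minimal Bounding Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the smoothing method of Gokcesu, Gokcesu and Kozat can be improved. It finds a $(1+\varepsilon)$-approximate minimal bounding sphere of $n$ points from $O(\sqrt{\log n/\varepsilon}\,\log(1/\varepsilon))$ gradients of a log-sum-exp function with one smoothing parameter, or "smoother". We consider all deterministic methods that see the points only through distances, farthest points, and log-sum-exp gradients with at most $k$ adaptively chosen smoothers. Let $k$ be fixed, let the dimension be large, and let $\log n$ lie between a large multiple of $\log(1/\varepsilon)$ and a small multiple of $1/\varepsilon$. We show that
$$\Omega\Big(\log n\cdot(\varepsilon\log n)^{-1/(3-2^{1-k})}\Big)$$
queries are necessary, and that this is tight up to a factor $O(\log^5(1/\varepsilon))$. The optimal exponents of $1/\varepsilon$ for $k=0,1,2,3,\dots$ are thus $1,\frac12,\frac25,\frac4{11},\dots$. In particular, with one smoother neither $1/\sqrt\varepsilon$ nor $\sqrt{\log n}$ can be improved, while a second smoother gives a polynomial gain.

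## I. Introduction

A standard way to minimize a maximum of functions is to replace the maximum by a smooth substitute and apply an accelerated gradient method [1]. A parameter of the substitute trades its accuracy against its curvature. The minimal bounding sphere is a basic test case, since its components are perfectly conditioned and all of the difficulty comes from the maximum.

Core-set methods solve this problem with $O(1/\varepsilon)$ farthest-point computations [2]. Gokcesu, Gokcesu and Kozat [3] fix one smoother of order $\log n/\varepsilon$ and use $O(\sqrt{\log n/\varepsilon}\,\log(1/\varepsilon))$ gradients of the log-sum-exp substitute. The dependence $1/\sqrt\varepsilon$ had also been reached by other methods in [4], [5].

Existing lower bounds do not tell us whether this count is necessary. The loss of $\log n$ in smoothing the max operator is unavoidable [6], but that statement concerns a smoothness constant and does not bound the number of queries. For matrix games with accuracy $\eta$ and arbitrary matrix-vector products, the complexity is $\tilde\Theta(\eta^{-2/3})$. The lower bound is due to Kornowski and Shamir [7], with a randomized version in [8], and the upper bound is due to Karmarkar, O'Carroll and Sidford [9]. The same exponent governs ball oracles [10]. Since a margin $\eta$ corresponds to $\varepsilon=\eta^2$, these works point to the exponent $1/3$ for the bounding sphere.

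We show that, for deterministic methods in the query model of Definition 1 and in the range of parameters of Theorem 3, the exponent is decided by the number of distinct smoothers.

| Smoothers | Queries necessary | Sufficient up to a factor |
|---|---|---|
| $0$ | $1/\varepsilon$ (classical) | $O(1)$ |
| $1$ | $(\log n)^{1/2}\varepsilon^{-1/2}$ | $O(\log\log(1/\varepsilon))$ |
| $2$ | $(\log n)^{3/5}\varepsilon^{-2/5}$ | $O(\log^5(1/\varepsilon))$ |
| $3$ | $(\log n)^{7/11}\varepsilon^{-4/11}$ | $O(\log^5(1/\varepsilon))$ |

The improvement of [3] over core-sets is therefore the first step of a strict hierarchy. The lower bounds are our main result. They allow exact arithmetic, unlimited memory and arbitrary query points. They do not cover randomized methods, or methods that read the points in other ways, such as [5], [9]. All of our bounds count queries, and we make no claim about running time.

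Our instances combine the staggered maximum and resisting oracle of Nemirovski and Yudin [11] with chains of differences, as in [7]. The new ingredient makes the hidden points cancel exactly at several smoothers that are not known in advance. The final pigeonhole argument resembles the one used for batched bandits [12].

We first describe the model. Sections II and III prove the lower bound, Section IV shows that it is tight, and Section V translates both into $(1+\varepsilon)$-approximations.

### A. Problem Description

For points $b_1,\dots,b_n\in\mathbb R^d$, with repetitions allowed, let
$$f_i(x)=\|x-b_i\|^2,\qquad f=\max_i f_i,\qquad g_s=\frac1s\log\sum_{i=1}^n e^{sf_i}.$$
The minimal radius $R$ satisfies $R^2=\min f$. Let $p_s(x)$ be the probability vector proportional to $(e^{sf_i(x)})_i$. As in [3],
$$f\le g_s\le f+\frac{\log n}{s},\qquad \nabla g_s(x)=2\big(x-\mathbb E_{p_s(x)}[b_i]\big),\qquad \nabla^2g_s(x)=2I+4s\,\mathrm{Cov}_{p_s(x)}[b_i].\tag{1}$$

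We call an instance *normalized* if its mean is the origin and $\max_i\|b_i\|=1$. This amounts to starting from the mean and rescaling. The origin then lies in the minimal ball, so $1/2\le R\le1$.

**Definition 1.** A *query* is a pair $(x,s)$ with $x\in\mathbb R^d$ and $0<s\le\infty$. The answer contains all the values $f_1(x),\dots,f_n(x)$. It also contains $\nabla g_s(x)$ if $s<\infty$, and the farthest point from $x$ of smallest index if $s=\infty$. A *$k$-smoother method* is a deterministic algorithm that makes queries adaptively, uses at most $k$ distinct finite values of $s$ in any run, and outputs a center $\hat x$.

The min-max optimizer of [3] is a $1$-smoother method. The rate that we will establish is
$$\delta_k(T)=\frac1T\Big(\frac{\log n}{T}\Big)^{2-2^{1-k}}.\tag{2}$$

## II. Hiding Points from the Smooth Maximum

In this section and the next, $k\ge0$ and $T\ge1$ are integers, $K=k+1$, and
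$$30K^5\log(2T)\le\log n\le T.\tag{3}$$
For $0\le j\le K$, we set
$$\ell=\frac{\log n}{3K^3},\qquad U=\frac{24K^2T}{\ell},\qquad N_j=2^j\big\lceil U^{1-2^{-j}}\big\rceil,\qquad \sigma_j=8\ell TN_j^2 .$$
Condition (3) gives $T\ge20K^5$, then $\ell\ge10K^2\log(2T)\ge30K^2$, and $1\le U\le T$. It follows that
$$N_j\le2^{j+1}U^{1-2^{-j}},\qquad N_{j+1}\ge2N_j,\qquad N_{j+1}^2\ge UN_j.\tag{4}$$

For each $0\le j\le k$, we will build a point set that resists every smoother outside the interval $(\sigma_j,\sigma_{j+1})$.

### A. Two Interpolating Polynomials

For a polynomial $q$, let $\|q\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Let $\pi(z)=1+z+\dots+z^{K-1}$.

**Lemma 1.** *Let $Z\subset[0,e^{-2K}]$ have at most $K$ elements. There is a polynomial $q$ of degree less than $K$ with $\|q\|_1\le1/2$ and $q(z)=z^K\pi(z)$ on $Z$.*

*Proof.* Let $P(z)=z^{K-|Z|}\prod_{\zeta\in Z}(z-\zeta)$, and let $q$ be the remainder of $z^K\pi(z)$ modulo $P$. Since $e^{-2K}\le1/(4K^2)$, the remainder $z^K-P$ of $z^K$ has norm at most
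$$\big(1+1/(4K^2)\big)^K-1\le1/(2K).$$
Hence multiplying a remainder by $z$ and reducing again does not increase its norm. Each of $z^K,\dots,z^{2K-1}$ therefore has a remainder of norm at most $1/(2K)$, and $q$ is their sum. ∎

**Lemma 2.** *Let $A\subset[e^{-\ell},1]$ and $B\subset[0,e^{-\ell}/2]$ be nonempty sets of at most $K$ elements each. There is a polynomial $r$ of degree at most $K^2$ with $r=0$ on $A$, $r=1$ on $B$, and $\|r\|_1\le(5e^\ell)^{K^2}$.*

*Proof.* We take
$$r(y)=\prod_{a\in A}\Big(1-\prod_{b\in B}\frac{y-b}{a-b}\Big).$$
Each fraction has norm at most $4e^\ell$, so each outer factor has norm at most $(5e^\ell)^K$. ∎

### B. The Layers

Fix $0\le j\le k$ and write
$$N=N_j,\qquad \Delta=\frac1{24TN^2},\qquad \gamma=\frac{2K}{\sigma_{j+1}},\qquad W=\big\lceil8N(5e^\ell)^{K^2}\big\rceil .$$
We call a finite smoother $s$ *low* if $s\le\sigma_j$ and *high* if $s\ge\sigma_{j+1}$. Put $y_s=e^{-3s\Delta}$ and $z_s=e^{-s\gamma}$. Since $3\sigma_j\Delta=\ell$ and $\sigma_{j+1}\ge4\sigma_j$, a low smoother has $y_s\ge e^{-\ell}$. A high smoother has $y_s\le e^{-\ell}/2$ and $z_s\le e^{-2K}$.

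The indices $1\le i\le2T+1$ are split into blocks of length $N$, with $i$ in block $m(i)=\lfloor(i-1)/N\rfloor$. Each index carries two vectors $e_i,o_i$, and all these vectors are orthonormal. It also carries two polynomials $q_i,r_i$.

Let $S$ be a set of at most $k$ smoothers, each low or high. We say that index $i$ is *prepared for $S$* if the following hold.

- The polynomial $r_i$ is given by Lemma 2 with $A=\{1\}\cup\{y_s:s\in S\text{ low}\}$ and $B=\{0\}\cup\{y_s:s\in S\text{ high}\}$.
- If $i$ begins a block, then $q_i$ is given by Lemma 1 with $Z=\{z_s:s\in S\text{ high}\}$. Otherwise $q_i=\pi$.

Every index will be prepared for some set, which may depend on the index. We write $q_{i,l}$ and $r_{i,h}$ for the coefficients, and note that $r_{i,0}=1$.

**Definition 2.** For $0\le l<K$ and $0\le h\le K^2$, let
$$a_{i,l}=e_i-q_{i+1,l}\,e_{i+1},\qquad c_{i,l,h}=(Km(i)+l)\gamma+3h\Delta,$$
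except that $a_{2T+1,l}=e_{2T+1}$. Let $\rho_{i,0}=1$, and let $\rho_{i,h}=r_{i,h}/W$ for $h\ge1$. For every $l$ and $h$, *group $i$* contains the two points
$$b=\rho_{i,h}\,a_{i,l}\pm w\,o_i,\qquad\text{with } w\ge0\text{ chosen so that }\|b\|^2=3-c_{i,l,h}.$$
Each is listed once if $h=0$, and $W$ times otherwise. *Layer $j$* is the list of all groups in increasing order of $i$.

To see that $w$ exists, we use $m(i)\le 2T/N$ and (4) to obtain
$$c_{i,l,0}\le K\Big(\frac{2T}N+1\Big)\gamma=\Delta\cdot\frac{12K^2TN+6K^2N^2}{\ell N_{j+1}^2}\le\Delta.\tag{5}$$
Thus $c_{i,l,h}\le4K^2\Delta\le1$. Moreover $\|a_{i,l}\|^2\le2$, and $|\rho_{i,h}|\le1/(8N)$ for $h\ge1$.

We write $\phi_x(b)=\|b\|^2-2\langle b,x\rangle$, so that $\|x-b\|^2=\|x\|^2+\phi_x(b)$. The next lemma shows that the hidden part of a layer contributes at most one direction to a gradient.

**Lemma 3.** *(a) A layer has at most $n^{1/K}$ points, mean zero, and largest squared norm $3$.*

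*(b) Suppose that, for every $i\ge i_0$, the point $x$ is orthogonal to $e_i$ and $o_i$, and index $i$ is prepared for a set containing $s$. Then*
$$\sum_{b\text{ in groups }i\ge i_0}e^{s\phi_x(b)}\,b=\begin{cases}0,& s\text{ low},\\ 2e^{3s}z_s^{Km(i_0)}\pi(z_s)\,e_{i_0},& s\text{ high}.\end{cases}$$

*Proof.* We begin with (b). In these groups $\phi_x(b)=3-c_{i,l,h}$, and the terms $\pm wo_i$ cancel. Summing over $l$ and $h$, group $i$ contributes
$$2e^{3s}\,r_i(y_s)\,z_s^{Km(i)}\big(\pi(z_s)e_i-q_{i+1}(z_s)e_{i+1}\big),$$
where the second term is absent for $i=2T+1$. If $s$ is low, then $r_i(y_s)=0$. If $s$ is high, then $r_i(y_s)=1$ and
$$z_s^{Km(i)}q_{i+1}(z_s)=z_s^{Km(i+1)}\pi(z_s),$$
both inside a block and at its end. Hence the sum telescopes.

For (a), the unweighted sum of group $i$ is a multiple of $r_i(1)=0$. The squared norm $3$ is attained at $i=1$, $l=h=0$. Since $N\le2^KT$, the number of points is
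$$2(2T+1)K(1+K^2W)\le108K^32^KT^2(5e^\ell)^{K^2}.$$
Its logarithm is at most $K^2\ell+8K^2+2\log T\le3K^2\ell=(\log n)/K$. ∎

**Lemma 4.** *Let $F(x)=\max_b\|x-b\|^2$, with $b$ ranging over the layer. There is a point $u$ in the span of the $e_i$ such that $F(x)\ge F(u)+\Delta/2$ whenever $x$ is orthogonal to $e_{2T+1}$ and $o_{2T+1}$.*

*Proof.* The last group and (5) give $F(x)\ge3-\Delta$. Define
$$u=\sum_iu_ie_i,\qquad u_i=\Delta\big(2N-((i-1)\bmod N)\big).$$
Then $\|u\|^2\le3T(2N\Delta)^2=\Delta/2$, and $|\langle a_{i,l},u\rangle|\le4N\Delta$.

We claim that $\langle a_{i,l},u\rangle\ge\Delta$. For the last index, this follows from $u_i\ge\Delta$. Inside a block, the inner product is $u_i-u_{i+1}=\Delta$. At the end of a block, it is at least $(N+1)\Delta-\frac12\cdot2N\Delta=\Delta$.

Points with $h=0$ therefore have $\phi_u(b)\le3-2\Delta$. Points with $h\ge1$ have
$$\phi_u(b)\le3-3\Delta+2\cdot\frac{4N\Delta}{8N}=3-2\Delta.$$
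Hence $F(u)\le3-3\Delta/2$. ∎

In the next section, we present all $K$ layers to the method at once.

## III. Lower Bound for a Limited Number of Smoothers

### A. Adversary Description

We place layers $0,\dots,k$ in mutually orthogonal subspaces. The instance lists, in lexicographic order, all sums $b^0+\dots+b^k$ with $b^j$ in layer $j$. By Lemma 3(a) there are at most $n$ such sums, and we append copies of the origin to obtain exactly $n$ points.

The mean is zero and the largest squared norm is $3K$. The method is run on the normalized instance, obtained by dividing by $\sqrt{3K}$. We describe the interaction before this division, reading a query $(x,s)$ as $(\sqrt{3K}\,x,\ s/(3K))$. This does not change the number of smoothers.

The adversary chooses the data of the layers gradually. To *fix* an index for $S$ means to prepare it for $S$, and to choose its two vectors orthogonal to all query points so far and to all vectors already chosen in any layer.

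> **Algorithm 1: Adversary**
>
> Initially $S=\emptyset$ and all layers are *live*. On the query $(x_t,s_t)$, for $t=1,\dots,T$:
> 1. If $\sigma_j<s_t<\sigma_{j+1}$ for a live layer $j$, fix all its remaining indices for $S$. This layer is no longer live.
> 2. If $s_t<\infty$, add $s_t$ to $S$.
> 3. In every live layer, fix the indices $2t-1$ and $2t$ for $S$.
> 4. Give the answer provided by Lemma 5.
>
> Finally, regard the output $\hat x$ as a query point, and fix index $2T+1$ of every live layer for $S$.

Whenever an index is fixed, all smoothers in $S$ are low or high for its layer. The vectors exist if $d\ge2K(2T+1)+T+1$, for which $d\ge8KT$ is enough.

**Lemma 5.** *After step 3, the correct answer to $(x_t,s_t)$ on the final instance does not depend on any later choice of Algorithm 1.*

*Proof.* By orthogonality of the layers,
$$\|x-(b^0+\dots+b^k)\|^2=\|x\|^2+\sum_j\phi_x(b^j).\tag{6}$$
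The exponential weights thus factor over the layers, and the appended points contribute known terms. So it suffices to determine two things in each layer. The first is the list of values $\phi_{x_t}(b)$. The second is $\sum_be^{s_t\phi_{x_t}(b)}b$ if $s_t<\infty$, and the first maximizer of $\phi_{x_t}$ otherwise.

A layer that is not live is completely fixed. In a live layer, the groups $i\le2t-1$ are completely fixed, and the groups $i\ge2t-1$ will be orthogonal to $x_t$. The values in the latter groups are $3-c_{i,l,h}$, which depend on no choice. This determines the list.

If $s_t<\infty$, every index $i\ge2t$ is, or will be, prepared for a set containing $s_t$. Lemma 3(b) with $i_0=2t$ then expresses the contribution of these groups through the fixed vector $e_{2t}$.

If $s_t=\infty$, note that the largest value in a group $i\ge2t-1$ is $3-Km(i)\gamma$, which does not increase with $i$. The first maximizer therefore lies in a group $i\le2t-1$. ∎

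### B. Lower Bound Result

**Theorem 1.** *Assume (3) and $d\ge8KT$, where $K=k+1$. For every $k$-smoother method making at most $T$ queries, there is a normalized instance of $n$ points in $\mathbb R^d$ on which*
$$f(\hat x)-R^2\ge c_k\,\delta_k(T),\qquad c_k=10^{-6}\,4^{-K}K^{-11}.$$

*Proof.* We may assume that exactly $T$ queries are made. We run Algorithm 1. By Lemma 5 and determinism, the method behaves in the same way on the final instance.

The $k+1$ intervals $(\sigma_j,\sigma_{j+1})$ are disjoint and at most $k$ smoothers are used, so some layer $j$ stays live. The projection of $\hat x$ onto its subspace satisfies the hypothesis of Lemma 4. We replace this projection by $u$. By (6), the largest squared distance to the sums drops by at least $1/(48TN_j^2)$. The appended origins never affect $f$, since the origin is in the convex hull of the sums.

After normalization, (4) and $U=72K^5T/\log n$ give
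$$f(\hat x)-R^2\ge\frac1{144KTN_k^2}\ge\frac{U^{-(2-2^{1-k})}}{144K\,4^K\,T}\ge\frac{\delta_k(T)}{144K\,4^K(72K^5)^2}\ge c_k\delta_k(T).\qquad∎$$

The bound passes to the general min-max problem of [3].

**Corollary 1.** *Let $\alpha,L>0$, and assume the hypotheses of Theorem 1 with $k=1$. For every $1$-smoother method making $T$ queries, there are components $\frac\alpha2\|x-b_i\|^2$ on which its optimality gap is $\Omega(L^2\log n/(\alpha T^2))$. Their gradients have norm at most $L$ on a ball around the origin that contains the minimizer.*

*Proof.* We multiply the points of Theorem 1 by $L/(2\alpha)$ and use the ball of that radius. The objective is multiplied by $L^2/(8\alpha)$. ∎

Thus the term $\sqrt{L^2\log n/(\alpha\delta)}$ in [3, Theorem 1] is necessary in this range, even when every component has condition number one. We next show that Theorem 1 is tight for every fixed $k$.

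## IV. Attaining the Lower Bound

We need a routine that halves a gap $\Delta$ of $g_s$ in about $(s^2\Delta)^{1/3}$ queries without changing $s$. This is the exponent of [9], [10], but those methods use other oracles, so we give a direct argument. Our use of several past iterates to control the movement of the weights follows the idea of the multi-point method in [9]. Cutting planes were combined with low-dimensional searches in [13].

We use three known facts.

- **(F1)** Under a log-concave probability density, a halfspace whose boundary contains the centroid has mass at most $1-1/e$ [14].
- **(F2)** The center of gravity method minimizes a convex function on an $m$-dimensional convex body, to within a fraction $\eta$ of its range, with $O(m\log(2/\eta))$ values and gradients [15].
- **(F3)** For a $\mu$-strongly convex function with subgradients bounded by $G$ on a closed convex set, $t$ projected subgradient steps with averaging give error at most $2G^2/(\mu(t+1))$ [16].

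All instances in this section are normalized.

### A. Algorithm Description

Let $s\ge1$ and $1/s\le\Delta\le2$. We write $g=g_s$, $p=p_s$ and $\Lambda=\log(2s)$, and let $x^\circ$ minimize $g$. By (1), $2I\preceq\nabla^2g\preceq6sI$. For a large absolute constant $C$, we set
$$M=\big\lceil C\Lambda^3(s^2\Delta)^{1/3}\big\rceil,\qquad \tau^2=\frac{8\Delta}M,\qquad \nu=\frac\Delta{4M}.$$

> **Algorithm 2: Gap Halving**
>
> The input is $x_0$ with $g(x_0)-g(x^\circ)\le\Delta$. Let $\mu$ be the Gaussian measure $\mathcal N(x_0,\tau^2I)$, and let $P_0=\mathbb R^d$. For $t=1,2,\dots$:
> 1. Let $z_t$ be the centroid of $\mu$ restricted to $P_{t-1}$.
> 2. Let $H_t$ be the convex hull of $z_t$ and the points $x_{t-2^j}$ with $1\le2^j\le t$.
> 3. Find $x_t\in H_t$ with $g(x_t)\le g(x_{t-1})$ and $\langle\nabla g(x_t),y-x_t\rangle\ge-\nu$ for all $y\in H_t$.
> 4. Put $v_t=\nabla g(x_t)$ and $P_t=P_{t-1}\cap\{y:\langle v_t,y-z_t\rangle\le0\}$.
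> 5. If $v_t=0$ or $\mu(P_t)\le e^{-M/3}$, return $x_t$.

**Lemma 6.** *Algorithm 2 stops after some number $m\le M$ of rounds, and each round needs $O(\Lambda^2)$ queries.*

*Proof.* The first claim follows from (F1), since $1-1/e<e^{-1/3}$.

Strong convexity gives $\|x_t-x^\circ\|\le\sqrt\Delta$ for every iterate. Jensen's inequality, applied to the Gaussian exponential moment, gives
$$\|z_t-x_0\|\le\tau\sqrt{2\log(1/\mu(P_{t-1}))}\le\sqrt{16\Delta/3}.$$
So $H_t$ has diameter at most $5\sqrt\Delta$ and dimension $O(\Lambda)$, and the range of $g$ on it is $O(s\Delta)$.

Suppose that $x,y\in H_t$ and $\langle\nabla g(x),y-x\rangle<-\nu$. Moving the fraction $\nu/(150s\Delta)$ of the way from $x$ to $y$ decreases $g$ by more than $\nu^2/(300s\Delta)$. For step 3 it therefore suffices to minimize $g$ on $H_t$ to this accuracy, and to keep $x_{t-1}$ if it is better. The relative accuracy is of order $(sM)^{-2}$, so (F2) needs $O(\Lambda^2)$ queries. ∎

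### B. Approximate Dimension of the Gradients

**Lemma 7.** *For every integer $1\le r\le M$, there is a subspace $E$ of dimension at most $2r+1$ such that each of $v_1,\dots,v_m$ is within distance*
$$J=O\Big(\frac M{r^2}\big(\sqrt{M\Delta}+s\Delta\log(2M)\big)\Big)$$
*of $E$.*

*Proof.* Expanding the definition of $g$ gives
$$g(y)-g(x)-\langle\nabla g(x),y-x\rangle=\|y-x\|^2+\frac1s\,\mathrm{KL}\big(p(x)\,\|\,p(y)\big).$$
Let $\psi_t\in\mathbb R^n$ be the entrywise square root of $p(x_t)$. The divergence is at least the squared distance between the square roots. So step 3 gives, for $t'=t-2^j\ge0$,
$$\|x_t-x_{t'}\|^2+s^{-1}\|\psi_t-\psi_{t'}\|^2\le g(x_{t'})-g(x_t)+\nu .$$
We fix $j$ and sum over the positive multiples $t\le m$ of $2^j$. The right side telescopes, and
$$\sum_{t:\,2^j\mid t}\Big(\|x_t-x_{t-2^j}\|^2+s^{-1}\|\psi_t-\psi_{t-2^j}\|^2\Big)\le2\Delta.\tag{7}$$

Let $\bar\psi_i=\max_{0\le t\le m}\psi_{t,i}$. We bound it by the Rademacher–Menshov argument. The binary expansion of $t$ leads from $0$ to $t$ with at most one step of (7) for each $j$. Hence
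$$\bar\psi_i\le\psi_{0,i}+\sum_j\Big(\sum_{t:\,2^j\mid t}(\psi_{t,i}-\psi_{t-2^j,i})^2\Big)^{1/2}.$$
By the triangle inequality, (7) and $s\Delta\ge1$, we obtain $\|\bar\psi\|=O(\sqrt{s\Delta}\,\log(2M))$.

Put $v_0=\nabla g(x_0)$. Let $D$ and $X$ have the columns $v_t-v_{t-1}$ and $x_t-x_{t-1}$, respectively. By (1), $D=2X-2BY$, where $B$ has the columns $\bar\psi_ib_i$ and
$$Y_{it}=(\psi_{t,i}^2-\psi_{t-1,i}^2)/\bar\psi_i .$$
We have $\|B\|_F\le\|\bar\psi\|$. By (7) with $j=0$, also $\|X\|_F\le\sqrt{2\Delta}$ and $\|Y\|_F\le2\sqrt{2s\Delta}$. The sum of the singular values of $D$ thus satisfies
$$\|D\|_*\le2\sqrt M\,\|X\|_F+2\|B\|_F\|Y\|_F=O\big(\sqrt{M\Delta}+s\Delta\log(2M)\big).$$

Let $E$ be spanned by the top $r$ left singular vectors of $D$, or all of them if there are fewer, together with the $v_t$ for which $t\ge0$ is a multiple of $\lceil M/r\rceil$. Each column of $D$ is within $\|D\|_*/r$ of $E$. Each $v_t$ differs from a vector of $E$ by a sum of at most $M/r$ columns. ∎

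### C. Convergence Result

**Lemma 8.** *Algorithm 2 makes $O(\Lambda^5(s^2\Delta)^{1/3})$ queries, all with the smoother $s$, and $g(x_m)-g(x^\circ)\le\Delta/2$.*

*Proof.* The count follows from Lemma 6. Suppose that the final gap exceeds $\Delta/2$. Then so does the gap of every $x_t$, and the algorithm stopped with $\mu(P_m)\le e^{-M/3}$. Convexity and step 3 give
$$\langle v_t,x^\circ-z_t\rangle\le-\Delta/2+\nu\le-\Delta/4.$$
Therefore $P_m$ contains $x^\circ+V$, where
$$V=\{w:|\langle v_t,w\rangle|\le\Delta/4\ \text{ for }1\le t\le m\}.$$
Let $\xi$ be a standard Gaussian vector. Pairing $w$ with $-w$ in the Gaussian integral over the symmetric set $V$ shows that
$$\mu(P_m)\ge e^{-\|x^\circ-x_0\|^2/(2\tau^2)}\,\Pr(\tau\xi\in V)\ge e^{-M/16}\Pr(\tau\xi\in V).$$

We apply Lemma 7 with $r=\lfloor M/(500\Lambda)\rfloor\ge1$, and split $\xi$ into its independent components $\xi_E\in E$ and $\xi_\perp\perp E$. By a union bound, with probability at least $1/2$,
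$$\max_t|\langle v_t,\tau\xi_\perp\rangle|\le\tau J\sqrt{2\log(4M)}=\Delta\cdot O\Big(\Lambda^2\sqrt{\log(2M)}\,\Big(\frac1M+\frac{s\sqrt\Delta\,\log(2M)}{M^{3/2}}\Big)\Big).$$
Since $s^2\Delta\ge1$ and $\log(2M)=O(\Lambda\log C)$, this is at most $\Delta/8$ when $C$ is large.

Smoothness gives $\|v_t\|\le\sqrt{12s\Delta}$, and $\dim E\le3r\le M$. So $|\langle v_t,\tau\xi_E\rangle|\le\Delta/8$ for all $t$ if the coordinates of $\xi_E$ in an orthonormal basis of $E$ are at most $1/(80\sqrt s)$ in absolute value. This has probability at least
$$(120\sqrt s)^{-3r}\ge e^{-21r\Lambda}\ge e^{-M/16}.$$
Altogether $\mu(P_m)\ge\frac12e^{-M/8}>e^{-M/3}$, a contradiction. ∎

**Theorem 2.** *Let $n\ge3$ and $k\ge0$, and let $T\ge\log n$ be an integer. In every dimension, some $k$-smoother method makes $O((k+1)T\log^5(2T))$ queries and achieves $f(\hat x)-R^2\le\delta_k(T)$ on all normalized instances.*

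*Proof.* Write $\delta_j=\delta_j(T)$. By (2), this sequence is nonincreasing, $\delta_0=1/T$, and $\delta_j^2=\delta_{j-1}(\log n)^2/T^3$.

A farthest point $b$ gives the subgradient $2(x-b)$ of $f$, whose norm is at most $4$ on the unit ball. By (F3), $16T$ such queries reach the error $\delta_0$.

Given a point with error $\delta_{j-1}$, we take $s=2\log n/\delta_j$, which lies in $[2,2T^3]$. By (1), the gap of $g_s$ at this point is at most $2\delta_{j-1}$. We apply Lemma 8 with $\Delta=2\delta_{j-1},\delta_{j-1},\dots$ until the bound on the gap is at most $\delta_j/2$.

Every call has $1/s\le\Delta\le2$, and the first has $s^2\Delta=8T^3$. The bounds on the costs decrease geometrically and sum to $O(T\log^5(2T))$. By (1), the new error in $f$ is at most $\delta_j/2+(\log n)/s=\delta_j$. We repeat this for $j=1,\dots,k$. ∎

## V. $(1+\varepsilon)$-Approximation of the Minimal Bounding Sphere

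A center $\hat x$ is a $(1+\varepsilon)$-approximation if $f(\hat x)\le(1+\varepsilon)^2R^2$. Let $0<\varepsilon\le1/10$. For normalized instances, an error of $\varepsilon/2$ in $f$ is sufficient for this, and an error of $4\varepsilon$ is too large. The solution of $\delta_k(T)=\varepsilon$ is
$$T_k=\log n\cdot(\varepsilon\log n)^{-1/(3-2^{1-k})}.$$

**Theorem 3.** *Consider $k$-smoother methods that return a $(1+\varepsilon)$-approximation on all normalized instances of $n$ points in $\mathbb R^d$.*

*(a) If $1\le\log n\le1/\varepsilon$, then $O((k+1)T_k\log^5(1/\varepsilon))$ queries suffice.*

*(b) If $30(k+1)^5\log(1/\varepsilon)\le\log n\le(c_k/8)^3/\varepsilon$ and $d\ge T_k$, then more than $c_kT_k/4$ queries are necessary in the worst case.*

*Proof.* In both cases $\log n\le T_k\le1/\varepsilon$. Also, $T\delta_k(T)$ is nonincreasing in $T$. Part (a) follows from Theorem 2 with $T=\lceil2T_k\rceil$.

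For (b), let $T=\lfloor c_kT_k/4\rfloor$. Since $T_k\ge\log n\cdot(\varepsilon\log n)^{-1/3}\ge8(\log n)/c_k$, we have $T\ge\log n$. Moreover $2T\le1/\varepsilon$ and $8(k+1)T\le T_k\le d$. So Theorem 1 applies, and it gives an error of at least $c_k\delta_k(T)\ge4\varepsilon$. ∎

### A. A Single Smoother

For $k=1$ the remaining factor is smaller. The logarithm $\log(1/\varepsilon)$ in the bound of [3] can be reduced, and the rest of that bound is necessary.

**Corollary 2.** *Under the hypotheses of Theorem 3(b) with $k=1$, the optimal number of queries is $\Omega(\sqrt{\log n/\varepsilon})$ and $O(\sqrt{\log n/\varepsilon}\,\log\log(1/\varepsilon))$.*

*Proof.* The lower bound is Theorem 3(b). For the upper bound, let $s=4\log n/\varepsilon$, so that $4(\log n)^2\le s\le4/\varepsilon^2$. By (F3) and (1), $O(\sqrt s)$ farthest-point queries bring the gap of $g_s$ down to $2s^{-1/2}$.

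Nesterov's method halves this gap in $O(\sqrt s)$ queries [17]. We do this $O(\log\Lambda)$ times, reaching $s^{-1/2}\Lambda^{-15}$. We then apply Lemma 8 while the bound on the gap exceeds $\varepsilon/4\ge1/s$. These calls cost $O(\sqrt s)$ in total. By (1), the final error in $f$ is at most $\varepsilon/2$. ∎

### B. The Number of Smoothers Needed for the Exponent $1/3$

The online version of [3] doubles its smoother at each restart, and so uses about $\log(1/\varepsilon)$ smoothers. A doubly logarithmic number already reaches the limit of the hierarchy, and substantially fewer do not.

**Corollary 3.** *Let $\varepsilon\to0$, with $n=\lceil\exp(\log^2(1/\varepsilon))\rceil$ and $d\ge1/\varepsilon$. With $k=\lceil\log_2\log(1/\varepsilon)\rceil$, a $k$-smoother method finds a $(1+\varepsilon)$-approximation in $\varepsilon^{-1/3}\log^{O(1)}(1/\varepsilon)$ queries. Every $k$-smoother method with such a query bound has $k\ge(1-o(1))\log_2\log(1/\varepsilon)$.*

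*Proof.* For $k\le\lceil\log_2\log(1/\varepsilon)\rceil$, both $1/c_k$ and $\log n$ are polylogarithmic in $1/\varepsilon$. Both parts of Theorem 3 therefore apply when $\varepsilon$ is small. Since $1/(3-2^{1-k})=1/3+\Theta(2^{-k})$, the optimal number of queries is
$$\varepsilon^{-1/3}\exp\big(\Theta(2^{-k}\log(1/\varepsilon))\big)$$
up to polylogarithmic factors. The exponential factor is polylogarithmic exactly when $2^{-k}\log(1/\varepsilon)=O(\log\log(1/\varepsilon))$, which gives both claims. ∎
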